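# One Noise Direction Suffices: Smooth Critics and Uniformly Near-Optimal Actors for Degenerate Bellman and Isaacs Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous viscosity supersolution of a stationary Bellman or Isaacs equation on a bounded Lipschitz domain is a uniform limit of $C^\infty$ classical supersolutions, provided that near each point the diffusion is nondegenerate along one smooth vector field. No convexity is assumed, and the noise may have rank one. Consequently, exit-time control problems admit smooth stationary feedbacks that are nearly optimal from all initial states at once and remain so under Brownian perturbations. Zero-sum games admit smooth stationary approximate saddle points. These conclusions can fail if the noise vanishes on a single line. For arbitrary dynamics, including deterministic ones, the feedback results are restored by giving the actor one latent Brownian coordinate.

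## 1. Introduction

The classical verification theorem bounds the cost of a feedback by any $C^2$ function that satisfies the supersolution inequality of the Hamilton–Jacobi–Bellman (HJB) equation along that feedback. For degenerate diffusions the value function has kinks, and the theorem is usually replaced by the theory of viscosity solutions. Actor-critic methods, however, continue to use a smooth critic and a smooth stationary actor.

Golpashin, Puthumanaillam, Ornik, and Conway [8] train such a pair for degenerate exit-time problems by penalizing viscosity inequalities at Moreau-envelope contacts. They prove consistency of the critic on the sampled tests and observe numerically that the actor is robust to Brownian perturbations. A more basic question is left open: does a smooth stationary actor that is nearly optimal throughout the domain exist, and can a smooth critic certify it? For the eikonal equation used in [8] to illustrate solution selection, both answers are negative. A continuous feedback that points toward the nearest exit must have an equilibrium between the two exits.

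This paper shows that the obstruction disappears in the presence of a single noise direction, even one that affects neither the controlled coordinates nor the cost. Under this hypothesis, viscosity supersolutions are exactly the uniform limits of smooth classical supersolutions (Theorem 3.6). Smooth stationary actors are uniformly near-optimal, with an explicit tolerance to perturbations (Theorem 3.9). The same holds for both players in a zero-sum game (Corollary 3.10).

The central idea is that rounding a concave kink creates large negative curvature in the normal direction. A diffusion that crosses the kink converts this curvature into a gain, which exceeds the loss from interpolating between two controls. Degenerate noise need not cross the kink. After a generic perturbation, however, it is tangent to the kink only to finite order. We pay for the tangencies with a corrector that is small in $C^1$, has small Hessian from above, and is very concave along the noise.

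Smooth approximation is classical on the side where the differential inequality defines a convex set. Examples are subsolutions of Bellman equations [7, 14], supersolutions under a concavity hypothesis [4], and Richberg's theorem and its extension to convex subequations [19, 9]. On the other side, Barles and Jakobsen [2, sect. 3] note that they do not know how to construct global smooth approximate supersolutions, and they use finite minima of smooth functions instead. Without convexity the corners of such minima cannot always be removed, as the work of Diederich and Fornæss on $q$-convex functions shows [6]. For uniformly elliptic nonconvex equations, whose solutions need not be $C^2$ [17], Krylov [15] constructs one-sided approximations in $C^{1,1}_{\rm loc}$. Mollification does not preserve their inequalities. We are not aware of an earlier $C^\infty$ approximation theorem for general Isaacs equations, even in the uniformly elliptic case.

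For feedback controls, near-optimality of smooth stationary policies is known for nondegenerate diffusions [18]. In the degenerate case, Krylov [13, Chap. 5] treats finite horizons using an auxiliary $n$-dimensional Wiener process, and Bokanowski et al. [3] obtain averaged estimates on a fixed time grid. For deterministic systems, smooth feedbacks satisfy $L^p$ bounds, and uniform bounds when the value is $C^1$ or semiconvex [16]. General uniform results use discontinuous feedbacks [1, 12].

Section 2 fixes the setting, section 3 gives the construction and the main results, and section 4 presents examples showing the role of the hypotheses. The appendix contains two deferred proofs.

## 2. Problem Formulation and Background

We allow an opponent, so that control problems and games can be treated together.

### 2.1. Controlled Itô diffusions and the Isaacs equation

Consider
$$
dX_t=f(X_t,c_t,v_t)\,dt+\Sigma(X_t,c_t,v_t)\,dB_t,\qquad X_0=x\in\overline\Omega\subset\mathbb R^n .
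$$
The controller chooses $c_t\in U$ to minimize, and the opponent chooses $v_t\in U'$ to maximize,
$$
J(x;c,v)=\mathbb E\Big[\int_0^\tau e^{-\beta t}\ell(X_t,c_t,v_t)\,dt+\mathbf 1_{\{\tau<\infty\}}e^{-\beta\tau}g(X_\tau)\Big].
$$
Here $\tau$ is the exit time from $\Omega$ and $g\in C(\partial\Omega)$. The *control problem* is the case in which $U'$ is a singleton. This is the setting of [8].

**Assumption 2.1.** The set $\Omega$ is a bounded Lipschitz domain and $\beta>0$. The coefficients $f,\Sigma,\ell$ are bounded. Uniformly in $(c,v)$, the maps $f$ and $\Sigma$ are Lipschitz in $x$, and $\ell$ is uniformly continuous in $x$.

This assumption is in force throughout. In statements about the equation alone, $U$ and $U'$ are arbitrary nonempty sets. In statements about actors, we also assume that they are compact subsets of Euclidean spaces, that $\ell$ is continuous, and that $f,\Sigma$ are Lipschitz in all arguments.

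Let $a=\Sigma\Sigma^\top$ and $H(x,p,A;c,v)=\ell+p\cdot f+\frac12\operatorname{tr}(aA)$. For $0\le\rho\le1$ define
$$
F_c^\rho(x,r,p,A)=\beta r-\sup_{v\in U'}H(x,p,A;c,v)-\rho|p|-\tfrac12\rho^2\|A^+\|,
\qquad F^\rho=\sup_{c\in U}F^\rho_c . \tag{2.1}
$$
Here $A^+$ is the positive part of $A$ and $\|\cdot\|$ is the operator norm. The equation of interest is $F=0$, where $F:=F^0$. The terms containing $\rho$ account for perturbations of size $\rho$.

Each $F_c^\rho$ is continuous and nonincreasing in $A$. It is Lipschitz in $(r,p,A)$, uniformly in $x,c,\rho$. We write $F[W](x)=F(x,W(x),\nabla W(x),\nabla^2W(x))$, and we use the definitions of viscosity solutions and semijets in [5].

### 2.2. Noise in one direction

**Definition 2.2.** Let $K\subset\mathbb R^n$ be compact. Condition **(N1)** holds on $K$ if $K$ is a finite union of compact sets $K_\alpha$ such that, for each $\alpha$, there are a field $\xi_\alpha\in C^\infty(\mathbb R^n;\mathbb R^n)$ without zeros on $K_\alpha$ and a control $c\in U$ satisfying
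$$
a(x,c,v)\succeq\xi_\alpha(x)\xi_\alpha(x)^\top\qquad\text{for all }x\in K_\alpha,\ v\in U'. \tag{2.2}
$$
Condition **(N2)** holds on $K$ if the sets and fields can be chosen so that (2.2) holds for every $c\in U$.

After rescaling, we may assume $|\xi_\alpha|\le1$ on $K$.

For a control problem with $\Sigma$ smooth in $x$, condition (N1) says only that at each point some control has $\Sigma(x,c)\ne0$. Condition (N2) holds if $\Sigma$ is smooth, uncontrolled, and nowhere zero. It also holds if $a$ is uniformly elliptic. No bracket condition is imposed.

### 2.3. Actors and classical verification

A *deterministic actor* is a smooth map $\pi:\mathbb R^n\to U$, used as $c_t=\pi(X_t)$. For such an actor we put $F^\rho_\pi[W](x)=F^\rho_{\pi(x)}[W](x)$.

A *randomized actor* consists of controls $c_1,\dots,c_m$ and smooth positive functions $\pi_1,\dots,\pi_m$ with sum one. As in the exploratory formulation of [21], it produces the drift $\sum_j\pi_jf(\cdot,c_j,v)$ and the running cost $\sum_j\pi_j\ell(\cdot,c_j,v)$. Its noise is $\sum_j\sqrt{\pi_j}\,\Sigma(\cdot,c_j,v)\,dB^j$, with independent Brownian motions $B^j$. In this case we put $F_\pi^\rho=\sum_j\pi_jF^\rho_{c_j}$.

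A *$\rho$-perturbation* adds $b_t\,dt+\sigma_t\,d\widetilde B_t$ to the dynamics. Here $\widetilde B$ is an independent Brownian motion, and $b,\sigma$ are progressively measurable with $|b_t|\le\rho$ and $\|\sigma_t\|_F\le\rho$. The closed-loop equations have unique strong solutions up to $\tau$. Let $J^\rho(x;\pi)$ be the supremum of the cost over all progressively measurable $v$ and all $\rho$-perturbations.

**Lemma 2.3.** *If $W\in C^2(\mathbb R^n)$, $W\ge g$ on $\partial\Omega$, and $F^\rho_\pi[W]\ge0$ in $\Omega$, then $J^\rho(\cdot;\pi)\le W$ on $\overline\Omega$.*

*Proof.* We have
$$
b\cdot\nabla W+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2W)\le\rho|\nabla W|+\tfrac12\rho^2\|(\nabla^2W)^+\|.
$$
By Itô's formula, $e^{-\beta t}W(X_t)$ plus the accumulated discounted running cost is a bounded supermartingale up to $\tau$. Let $t\to\infty$. ∎

## 3. Methodology

We first approximate a supersolution by a minimum of finitely many smooth functions. This step needs no noise. We then use the noise to remove the corners.

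### 3.1. Critics built from finitely many experts

**Definition 3.1.** An *expert family* on a compact set $K$, at level $\rho$, is a finite collection of pairs $(w_i,c_i)\in C^\infty(\mathbb R^n)\times U$, $1\le i\le N$, such that, with $w=\min_iw_i$,
$$
F^\rho_{c_i}[w_i](x)>0\qquad\text{whenever }x\in K\text{ and }w_i(x)=w(x).
$$
It has *margin* $\mu$ if $F^\rho_{c_i}[w_i]\ge\mu$ on $K\cap\{w_i\le w+\mu\}$ for every $i$.

By compactness, every expert family has a positive margin.

For $u\in C(\overline\Omega)$, let $\omega$ be a concave nondecreasing modulus of continuity for both $u$ and the functions $\ell(\cdot,c,v)$, chosen so that $\omega(s)\ge s$. For Lipschitz data $\omega$ is linear. Below, $\rho_0\in(0,1]$ depends only on $\Omega$. Unless stated otherwise, $C$ depends only on $\Omega$, $\beta$, and the bounds and Lipschitz constants in Assumption 2.1.

**Proposition 3.2.** *Let $u\in C(\overline\Omega)$ be a viscosity supersolution of $F=0$ in $\Omega$. For each $\rho\in(0,\rho_0]$ there is an expert family on $\overline\Omega$, at level $\rho$, with $u<w<u+C\omega(\rho)$ on $\overline\Omega$.*

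*Proof.* See Appendix A. ∎

For Bellman equations on the whole space, families of this kind were obtained from switching systems in [2].

### 3.2. Removing the corners

For a vector field $\xi$, write $\xi h=\xi\cdot\nabla h$, and let $\xi^lh$ denote the iterates. The first lemma is an instance of Thom's transversality argument.

**Lemma 3.3.** *Let $h$ and $\xi$ be smooth, and let $\mathcal P$ be the space of polynomials of degree at most $n+1$ on $\mathbb R^n$. For almost every $P\in\mathcal P$, the functions $\xi^l(h+P)$, $1\le l\le n+1$, have no common zero in $\{\xi\ne0\}$.*

*Proof.* Consider the map
$$
\{\xi\neq0\}\times\mathcal P\to\mathbb R^{n+1},\qquad (x,P)\mapsto\big(\xi^l(h+P)(x)\big)_{l=1}^{n+1}.
$$
Fix $x$. The polynomial $P_j(y)=(\xi(x)\cdot(y-x))^j$ satisfies $\xi^lP_j(x)=0$ for $l<j$, and $\xi^jP_j(x)=j!\,|\xi(x)|^{2j}\neq0$. Hence the map is a submersion. Its zero set is a manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ has measure zero. ∎

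The second lemma constructs the corrector.

**Lemma 3.4.** *Let $K_0\subset K$ be compact, let $G$ and $\xi$ be smooth with $|\xi|\le1$ on $K$, and put $G_l=\xi^lG$. Suppose that, for some $m\ge1$ and $b\in(0,1]$,*
$$
\max_{0\le l\le m}|G_l|\ge b\quad\text{on }K_0 .
$$
*Then for all $\eta\in(0,1]$ and $M\ge1$ there are $\psi\in C^\infty(\mathbb R^n)$ and $\delta>0$ such that*
$$
|\psi|\le\eta,\quad|\nabla\psi|\le\eta,\quad\nabla^2\psi\preceq\eta I\quad\text{on }K,
\qquad
\xi^\top\nabla^2\psi\,\xi\le-M\quad\text{on }K_0\cap\{|G|<\delta\}.
$$

*Proof.* Let $\Lambda\ge1$ bound $|G_l|$, $|\nabla G_l|$, and $\|\nabla^2G_l\|$ on $K$ for $0\le l<m$. Define
$$
s=\frac{\eta}{2m\Lambda},\qquad\delta_m=b,\qquad\delta_l=\frac{s\,\delta_{l+1}^2}{3(M+1)}\quad(0\le l<m),\qquad\delta=\delta_0. \tag{3.1}
$$
Then $\delta_l\le b$ for all $l$. Put $\chi_l(z)=(z^2+\delta_l^2)^{1/2}$ and
$$
\psi=-s\sum_{l=0}^{m-1}\chi_l(G_l).
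$$
On $K$ we have $\chi_l(G_l)\le2\Lambda$. Since also $|\chi_l'|\le1$, the bounds on $\psi$ and $\nabla\psi$ follow, and
$$
\nabla^2\psi\preceq\eta I-s\sum_{l=0}^{m-1}\chi_l''(G_l)\,\nabla G_l\otimes\nabla G_l\preceq\eta I .
$$

Let $x\in K_0$ satisfy $|G_0(x)|<\delta_0$. By hypothesis, some index $k\le m$ has $|G_k(x)|\ge\delta_k$. Write the smallest such index as $l+1$. Then $|G_l(x)|<\delta_l$, so $\chi_l''(G_l(x))\ge1/(3\delta_l)$. Since $\xi\cdot\nabla G_l=G_{l+1}$,
$$
\xi^\top\nabla^2\psi(x)\,\xi\le\eta-\frac{s\,\delta_{l+1}^2}{3\delta_l}=\eta-(M+1)\le-M.\qquad∎
$$

**Proposition 3.5.** *Let $(w_i,c_i)_{i=1}^N$ be an expert family on a compact set $K$, at level $\rho$, and let $\varepsilon>0$.*

*(i) If (N1) holds on $K$, there is $W\in C^\infty(\mathbb R^n)$ with $|W-w|\le\varepsilon$ and $F^\rho[W]>0$ on $K$.*

*(ii) If (N2) holds on $K$ and $U$ is convex, then $W$ can be chosen together with a deterministic actor $\pi$ such that $F_\pi^\rho[W]>0$ on $K$.*

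*Proof.* **Step 1: generic experts.** Let $\mu$ be a margin of the family. Apply Lemma 3.3 to every difference $w_i-w_j$, $i\neq j$, and every field $\xi_\alpha$. For almost every $(P_1,\dots,P_N)\in\mathcal P^N$, the function
$$
G=\xi_\alpha(w_i+P_i-w_j-P_j)
$$
then satisfies the hypothesis of Lemma 3.4, with $K_0=K_\alpha$, $m=n$, and some $b>0$, for all $i\ne j$ and all $\alpha$.

Choose these polynomials small in $C^2(K)$, and replace $w_i$ by $w_i+P_i$. The minimum changes by at most $\varepsilon/2$. An index that attains the new minimum was within $\mu$ of the old minimum. We may therefore arrange that, for the new functions,
$$
F^\rho_{c_i}[w_i](x)\ge\mu/2\qquad\text{whenever }x\in K,\ w_i(x)=w(x). \tag{3.2}
$$
Let $R\ge1$ bound $|w_i|$, $|\nabla w_i|$, and $\|\nabla^2w_i\|$ on $K$.

**Step 2: the critic and the actor.** Let $\eta\in(0,1]$ and $M\ge1$ be parameters, to be fixed below. Let $Q$ be the number of triples $(i,j,\alpha)$ with $i\ne j$. Apply Lemma 3.4 to each triple, with $\eta/Q$ in place of $\eta$. Let $\psi$ be the sum of the resulting correctors, and let $\delta$ be the smallest threshold. Then $|\psi|\le\eta$, $|\nabla\psi|\le\eta$, and $\nabla^2\psi\preceq\eta I$ on $K$. Moreover, on $K_\alpha$,
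$$
\xi_\alpha^\top\nabla^2\psi\,\xi_\alpha\le1-M\qquad\text{wherever }|\xi_\alpha(w_i-w_j)|<\delta\text{ for some }i\ne j. \tag{3.3}
$$

Choose $\theta>0$ with $\theta\log N\le\eta$ and $\theta\le\eta\delta^2/(NM)$, and define
$$
S=-\theta\log\sum_{i=1}^Ne^{-w_i/\theta},\qquad\lambda_i=e^{-(w_i-S)/\theta},\qquad W=S+\psi .
$$
The weights $\lambda_i$ sum to one. In case (ii), set $\pi=\sum_i\lambda_ic_i$.

We have $w-\theta\log N\le S\le w$ and $\nabla S=\sum_i\lambda_i\nabla w_i$. A second differentiation gives
$$
\nabla^2S=\sum_i\lambda_i\nabla^2w_i-\frac1\theta\sum_{i<j}\lambda_i\lambda_j\,\nabla(w_i-w_j)\otimes\nabla(w_i-w_j). \tag{3.4}
$$
Thus, on $K$,
$$
|W-w|\le2\eta,\qquad|\nabla W|\le R+1,\qquad\nabla^2W\preceq(R+1)I. \tag{3.5}
$$

Fix $x\in K_\alpha$ and an index $i$ with $w_i(x)=w(x)$. Then $\lambda_i(x)$ is the largest weight, so $\lambda_i(x)\ge1/N$.

**Step 3: one expert dominates.** Suppose $\lambda_i(x)\ge1-\eta$. At $x$ we have
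$$
|W-w_i|\le2\eta,\qquad|\nabla W-\nabla w_i|\le3R\eta,\qquad\nabla^2W\preceq\nabla^2w_i+3R\eta I .
$$
By monotonicity in the Hessian, for every $c\in U$,
$$
F^\rho_c[W](x)\ge F^\rho_c[w_i](x)-CR\eta .
$$
By (3.2), the right side is positive for $c=c_i$ once $\eta$ is small. In case (ii), $|\pi(x)-c_i|\le\eta\operatorname{diam}U$. Uniform continuity of the coefficients in $c$ then makes the right side positive for $c=\pi(x)$ as well.

Fix such an $\eta\le\varepsilon/4$. This choice does not depend on $x$, $M$, or $\theta$.

**Step 4: no expert dominates.** Suppose $\lambda_i(x)<1-\eta$. We claim that
$$
\xi_\alpha^\top\nabla^2W\,\xi_\alpha\le R+1-M\quad\text{at }x. \tag{3.6}
$$
If $|\xi_\alpha(w_i-w_j)(x)|<\delta$ for some $j\ne i$, this follows from (3.3) and $\nabla^2S\preceq RI$. Otherwise we use $\lambda_i\sum_{j\ne i}\lambda_j\ge\eta/N$ in (3.4) and obtain
$$
\xi_\alpha^\top\nabla^2S\,\xi_\alpha\le R-\frac{\eta\delta^2}{N\theta}\le R-M .
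$$
Together with $\nabla^2\psi\preceq I$, this proves (3.6).

Let $c$ be any control satisfying (2.2). Since $a-\xi_\alpha\xi_\alpha^\top\succeq0$, estimates (3.5) and (3.6) give, for every $v$,
$$
\operatorname{tr}(a\nabla^2W)\le\xi_\alpha^\top\nabla^2W\xi_\alpha+(R+1)\operatorname{tr}a\le CR-M.
$$
By (3.5), all remaining terms in (2.1) are bounded by $CR$. Hence $F_c^\rho[W](x)\ge M/2-CR$, which is positive for large $M$.

Under (N1) there is at least one such control. Under (N2) every control qualifies, including $\pi(x)$. Steps 3 and 4 cover all points of $K$. ∎

### 3.3. Smooth critics

**Theorem 3.6.** *Assume (N1) on $\overline\Omega$. Let $u\in C(\overline\Omega)$ be a viscosity supersolution of $F=0$ in $\Omega$. For every $\rho\in(0,\rho_0]$ there is $W\in C^\infty(\mathbb R^n)$ such that, everywhere on $\overline\Omega$,*
$$
u<W\le u+C\omega(\rho),\qquad F[W]>\rho|\nabla W|+\tfrac12\rho^2\|(\nabla^2W)^+\| .
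$$
*The constant $C$ does not depend on the fields $\xi_\alpha$, and in particular not on how weak the noise is.*

*Proof.* Apply Proposition 3.2. Then apply Proposition 3.5(i) with $\varepsilon<\min_{\overline\Omega}(w-u)$. ∎

**Corollary 3.7.** *Assume (N2) on $\overline\Omega$. For a control problem it suffices to assume (N1). A function $V\in C(\overline\Omega)$ is a viscosity solution of $F=0$ in $\Omega$ if and only if, for every $\varepsilon>0$, there are $\underline W,\overline W\in C^\infty(\mathbb R^n)$ with*
$$
\underline W<V<\overline W\le\underline W+\varepsilon,\qquad F[\underline W]<0<F[\overline W]\qquad\text{on }\overline\Omega .
$$

*Proof.* Sufficiency is the stability of viscosity inequalities under uniform limits [5]. For necessity, Theorem 3.6 gives $\overline W$.

The function $-V$ is a supersolution for the operator $-F(x,-r,-p,-A)$. This operator has running cost $-\ell$ and contains $\sup_c\inf_v$ in place of $\inf_c\sup_v$. It has the form (2.1), because
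$$
\sup_c\inf_v h(c,v)=\inf_{\mathsf v:U\to U'}\ \sup_ch(c,\mathsf v(c))
$$
for every function $h$. Condition (N2) is preserved, so Theorem 3.6 gives $-\underline W$.

For a control problem this step needs no noise, as is well known [7, 14]. The new minimizing set is then a singleton, so the new operator $\widetilde F^\rho$ is concave in $(r,p,A)$. Take an expert family for $-V$ with margin $\mu$, and form $S$ as above. By (3.4) and the inequality $S\ge\sum_i\lambda_iw_i-\theta\log N$,
$$
\widetilde F^\rho[S]\ge\sum_i\lambda_i\widetilde F^\rho[w_i]-\beta\theta\log N.
$$
Since $\lambda_i\le e^{-\mu/\theta}$ where $w_i>w+\mu$, the right side is positive for small $\theta$. Take $\underline W=-S$. ∎

**Remark 3.8.** The inequalities are strict on a compact set. The critics may therefore be taken from any class that is dense in $C^2(\overline\Omega)$, such as polynomials or $\tanh$ networks [10].

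Uniform approximation by smooth supersolutions also holds when $\beta=0$ and $a$ is uniformly elliptic. Theorem 3.6, applied to the operator $F+r-u(x)$, gives $W$ with $|W-u|\le\varepsilon$ and $F[W]>-\varepsilon$. For suitable $k,k'>0$, the function $\phi=-k'e^{kx_1}$ satisfies $f\cdot\nabla\phi+\frac12\operatorname{tr}(a\nabla^2\phi)\le-1$ on $\overline\Omega$ for all controls. Then $F[W+\varepsilon\phi]>0$.

### 3.4. Smooth actors

A *latent coordinate* is a Brownian motion $Y$ on the unit circle $\mathbb S^1$, independent of the other Brownian motions. It enters neither the dynamics nor the cost, but the actor may depend on $(X_t,Y_t)$. The opponent and the perturbations may observe $Y$.

**Theorem 3.9.** *Let $u\in C(\overline\Omega)$ be a viscosity supersolution of $F=0$ in $\Omega$ with $u\ge g$ on $\partial\Omega$, and let $\rho\in(0,\rho_0]$. The bound*
$$
J^\rho(x;\pi)\le u(x)+C\omega(\rho)\qquad\text{for all }x\in\overline\Omega \tag{3.7}
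$$
*is achieved by a smooth stationary actor in each of the following cases.*

*(i) Under (N1), it is achieved by a randomized actor.*

*(ii) Under (N2), with $U$ convex, it is achieved by a deterministic actor. Moreover, there is $\delta_*>0$ such that the same bound holds for every progressively measurable $U$-valued control with $|c_t-\pi(X_t)|\le\delta_*$ for $t<\tau$.*

*(iii) With no noise condition at all, the conclusions of (i) and, for convex $U$, of (ii) hold for actors $\pi(x,y)$ with one latent coordinate, uniformly in $Y_0\in\mathbb S^1$.*

*Proof.* (i) Let $W$ be given by Theorem 3.6. Finitely many of the open sets $\{F_{c_j}^\rho[W]>0\}$ cover $\overline\Omega$. Take smooth weights that form a subordinate partition of unity on $\overline\Omega$. Then $\sum_j\pi_jF^\rho_{c_j}[W]>0$ on $\overline\Omega$. The inequality persists after a small uniform weight is mixed in to make every $\pi_j$ positive. Apply Lemma 2.3.

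(ii) Propositions 3.2 and 3.5(ii) give $W$ and $\pi$ with $u<W\le u+C\omega(\rho)$ and $F^\rho_\pi[W]>0$. By compactness, $F^\rho_c[W](x)>0$ whenever $|c-\pi(x)|\le\delta_*$, for some $\delta_*>0$. The proof of Lemma 2.3 applies to every control that stays in this set.

(iii) Realize $Y$ in $\mathbb R^2$ by $dY=-\frac12Y\,dt+Y^\perp dB'$. The enlarged system satisfies (N2) on $K=\overline\Omega\times\mathbb S^1$, with $\xi=(0,y^\perp)$. The experts of Proposition 3.2, regarded as functions of $(x,y)$, form an expert family on $K$, since their $y$-derivatives vanish. Apply Proposition 3.5 in $\mathbb R^{n+2}$ and argue as in (i) and (ii). ∎

Consider a control problem with a viscosity solution $V\in C(\overline\Omega)$ equal to $g$ on $\partial\Omega$, and take $u=V$. The last part of the proof of Corollary 3.7 gives a smooth subsolution $\underline W\geq V-C\omega(\rho)$ at level $\rho$. By Itô's formula, no control costs less than $\underline W$ under any $\rho$-perturbation.

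Thus a single actor is within $C\omega(\rho)$ of the optimum, from every initial state, for the nominal system and for all its $\rho$-perturbations. For Lipschitz data the loss is $O(\rho)$. The last assertion of (ii) shows that the bound survives small measurement errors, as well as uniform approximation of $\pi$ by a $U$-valued network.

**Corollary 3.10.** *Assume (N2) on $\overline\Omega$, let $U$ and $U'$ be convex, and assume the Isaacs condition $\min_c\max_vH=\max_v\min_cH$. Let $V\in C(\overline\Omega)$ be a viscosity solution with $V=g$ on $\partial\Omega$. For every $\varepsilon>0$ there are smooth maps $\pi:\mathbb R^n\to U$ and $\pi':\mathbb R^n\to U'$ such that*
$$
J(x;\pi,v)\le V(x)+\varepsilon,\qquad J(x;c,\pi')\ge V(x)-\varepsilon
$$
*for all $x\in\overline\Omega$ and all progressively measurable $c,v$. In particular, the game played with smooth stationary feedbacks has value $V$, and $(\pi,\pi')$ is a $2\varepsilon$-saddle point from every initial state. Without (N2), the same holds for feedbacks with one latent coordinate.*

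*Proof.* Apply Theorem 3.9 to $V$. Apply it again to $-V$, with costs $(-\ell,-g)$ and the players exchanged. The Isaacs condition makes $-V$ a supersolution for the exchanged game. ∎

### 3.5. The size of the feedback gain

For a constant noise direction, the smoothing step has polynomial cost, with an exponent that does not depend on the dimension.

**Proposition 3.11.** *In Proposition 3.5(ii), suppose that (N2) holds with one constant vector $\xi$ and that $\ell$ is Lipschitz in $c$. Suppose also that the $N$ experts have margin $\mu\le1$ and that their derivatives of order at most five have operator norms at most $R\ge1$ on $K$. Then, for $\varepsilon=\mu$, the actor can be chosen with*
$$
\|\nabla\pi\|\le C\,(NR/\mu)^q\quad\text{on }K.
$$
*Here $q$ is an absolute constant, and $C$ depends only on $\beta$, $|\xi|$, $\operatorname{diam}U$, and the bounds and Lipschitz constants of the coefficients.*

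*Proof.* See Appendix B. ∎

## 4. Examples

The first two examples use $\Omega=(-1,1)^2$, $U=[-1,1]$, $\beta=\ell=1$, and
$$
dX^1_t=c_t\,dt,\qquad dX^2_t=\varsigma(X^2_t)\,dB_t .
$$
The equation is $V+|\partial_1V|-1-\frac12\varsigma^2\partial_{22}V=0$. For every $\varsigma$, it has the viscosity solution
$$
V(x)=1-e^{|x_1|-1},
$$
and we take $g=V|_{\partial\Omega}$. Indeed, $V$ is a classical solution off the line $x_1=0$. On that line it has no subjets, and its superjets satisfy $|p_1|\le e^{-1}$ and $A_{22}\ge0$. The function $V$ is the Kružkov-transformed eikonal solution considered in [8], up to a change of interval.

### 4.1. Eikonal equation with passive noise

Let $\varsigma=1$. For small $\varepsilon>0$, put $\theta=\varepsilon^2/2$ and $z=x_1-\varepsilon x_2$, and define
$$
\pi(x)=\tanh(z/\theta),\qquad W(x)=1-e^{-1}\big(2\cosh(z/\theta)\big)^\theta .
$$
Direct differentiation gives
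$$
F^0_\pi[W]=\theta\,\pi^2\,(1-W)\ge0,\qquad |W-V|=O(\varepsilon).
$$
After a constant of order $\varepsilon$ is added to $W$, Lemma 2.3 shows that $\pi$ is uniformly $O(\varepsilon)$-optimal. The untilted actor $\tanh(x_1/\theta)$ would remain on the line $x_1=0$. The tilt lets the otherwise irrelevant noise carry the state across the switching line.

### 4.2. Noise that vanishes on one line

Let $\varsigma(x_2)=x_2$ on $[-1,1]$. Then (N1) fails only on the invariant line $x_2=0$.

**Proposition 4.1.** *Every classical supersolution $W\in C^2(\overline\Omega)$ satisfies $\|W-V\|_\infty>0.3$. Every actor without a latent coordinate satisfies $\sup_x(J-V)>0.2$. This includes randomized actors and time-dependent actors that are uniformly Lipschitz in the state.*

*Proof.* The function $w=W(\cdot,0)$ satisfies $w+|w'|\ge1$. If $w$ has an interior critical point, then $w\ge1$ there, and the error is at least $e^{-1}$. Otherwise $w$ is monotone, so one of $w(\pm1)$ is at least $w(0)$. The error is then at least $(1-e^{-1})/2$.

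On the line $x_2=0$, an actor produces a Lipschitz ordinary differential equation with speed at most one, and $J=1-e^{-\tau}$. If $J\le V+0.2$ on this line, then $\tau<1.8$ from every initial state. If two trajectories exit through opposite ends, they are therefore at least $0.2$ apart when the first one exits. By Lipschitz dependence on the initial state, the exit side is locally constant on $[-1,1]$. This is impossible, since the two endpoints have different exit sides. ∎

Thus neither randomizing the action nor adding a clock can replace the latent coordinate in Theorem 3.9(iii).

### 4.3. Deterministic actors under controlled noise

Let $\Omega=(-1,1)$, $U=[-1,1]$, $\beta=1$, $g=0$, and
$$
dX_t=c_t\,dB_t,\qquad\ell(x,c)=1-c^2+(xc)^- .
$$
Then $V=0$ and (N1) holds, so smooth randomized actors are uniformly near-optimal. Smooth deterministic actors are not.

If $\pi(z)=0$ at some $z\in\Omega$, then $J(z;\pi)=1$. Otherwise we may assume $\pi>0$, by symmetry. Let $\phi$ solve $\phi-\frac12\phi''=x^-$ with $\phi(\pm1)=0$. Then $0<\phi\le1$ in $\Omega$, and for $0<c\le1$,
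$$
\phi-\tfrac12c^2\phi''=c^2x^-+(1-c^2)\phi\le\ell(x,c).
$$
Itô's formula gives $J(0;\pi)\ge\phi(0)>0$. Hence (N2) cannot be weakened to (N1) in Theorem 3.9(ii).

## 5. Concluding Remarks

With one noise direction, a viscosity solution is determined by smooth one-sided certificates, even when it has kinks. Classical verification then certifies robust stationary actors to any accuracy. When the dynamics supply no such direction, a scalar latent diffusion in the actor is enough.

The results concern existence and do not assert that a training procedure finds these actors. Proposition 3.11 bounds the cost of smoothing, but we do not bound the number of experts in Proposition 3.2. We do not know whether the fields $\xi_\alpha$ may be merely Lipschitz. We also leave open whether a single smooth function can make $\|F[W]\|_\infty$ arbitrarily small, since Corollary 3.7 uses two functions.

## Appendix overview

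Appendix A constructs the expert family. It combines Perron's method [11], restricted to finite minima of smooth functions, with an inward shift of the kind introduced by Soner [20]. Appendix B proves the gain estimate.

## Appendix A. Proof of Proposition 3.2

**Step 1: an inward field.** There are $\nu\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ and $\gamma,\rho_0\in(0,1]$ such that
$$
\overline B\big(x+\rho\nu(x),\gamma\rho\big)\subset\Omega\qquad\text{for all }x\in\overline\Omega,\ 0<\rho\le\rho_0. \tag{A.1}
$$
To see this standard fact, call a vector $\nu_0$ inward at $x$ if $y+s\nu'\in\Omega$ for all $y\in\overline\Omega$ near $x$, all $\nu'$ near $\nu_0$, and all small $s>0$. Since $\Omega$ is Lipschitz, the inward vectors at $x$ form a nonempty convex set. Each of them remains inward at nearby points. A partition of unity and compactness give (A.1).

**Step 2: the Perron envelope.** Let $\mathcal S$ be the set of expert families on $\overline\Omega$, at level $\rho$, whose minimum $w$ satisfies $w>u$ on $\overline\Omega$. A large constant, paired with any control, belongs to $\mathcal S$. The union of two members of $\mathcal S$ also belongs to $\mathcal S$.

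Define $\hat u=\inf_{\mathcal S}w$. This function is bounded and upper semicontinuous on $\overline\Omega$, and $\hat u\ge u$. Taking finite unions gives the following property:

> (A.2) If $\phi$ is continuous and $\phi>\hat u$ on a compact set $K'\subset\overline\Omega$, then some member of $\mathcal S$ has $w<\phi$ on $K'$.

We claim that
$$
F^\rho(x_0,\hat u(x_0),p,A)\le0\quad\text{if }x_0\in\overline\Omega,\ \ \hat u(x_0)>u(x_0),\ \ (p,A)\in\overline J^{2,+}_{\overline\Omega}\hat u(x_0). \tag{A.3}
$$
The jets are taken relative to $\overline\Omega$, and boundary points are included. By continuity of $u$ and $F^\rho$, it suffices to treat $(p,A)\in J^{2,+}_{\overline\Omega}\hat u(x_0)$.

Suppose instead that $F_c^\rho(x_0,\hat u(x_0),p,A)>0$ for some $c$. Put
$$
\phi(x)=\hat u(x_0)+p\cdot(x-x_0)+\tfrac12(x-x_0)^\top A(x-x_0)+s|x-x_0|^2-\frac{sr^2}{16}.
$$
Choose $s>0$ small and then $r>0$ small. On $\overline\Omega\cap\overline B(x_0,r)$ we then have
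$$
\phi>u,\qquad F^\rho_c[\phi]>0,\qquad\phi\ge\hat u+\frac s2|x-x_0|^2-\frac{sr^2}{16}.
$$
In particular, $\phi>\hat u$ on $K'=\overline\Omega\cap\{r/2\le|x-x_0|\le r\}$. By (A.2), some member of $\mathcal S$ has $w<\phi$ on $K'$.

Let $\chi\ge0$ be smooth, equal to zero on $B(x_0,r/2)$ and to one outside $B(x_0,r)$. For large $k$, the function $\tilde\phi=\phi+k\chi$ exceeds $w$ on $\overline\Omega\setminus B(x_0,r/2)$. Adjoin $(\tilde\phi,c)$ to the family. The new expert can attain the minimum only in $B(x_0,r/2)$, where it equals $\phi$. The enlarged family therefore belongs to $\mathcal S$. This contradicts $\tilde\phi(x_0)<\hat u(x_0)$ and proves (A.3).

**Step 3: doubling the variables.** Put
$$
\Phi(x)=x+\rho\nu(x),\qquad\kappa=\frac{4\omega(\gamma\rho)}{(\gamma\rho)^2},\qquad\varphi(x,y)=\frac\kappa2|\Phi(x)-y|^2 .
$$
Then $\kappa\rho^2\le C\omega(\rho)$. Let $(x_0,y_0)$ maximize $\hat u(x)-u(y)-\varphi(x,y)$ over $\overline\Omega\times\overline\Omega$.

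Set $d=|\Phi(x_0)-y_0|$. Comparison with $y=\Phi(x_0)$ gives $\kappa d^2/2\le\omega(d)$. If $d\ge\gamma\rho$, concavity of $\omega$ would give
$$
\omega(d)\le\omega(\gamma\rho)\frac{d^2}{(\gamma\rho)^2}<\frac{\kappa d^2}{2}.
$$
Hence $d<\gamma\rho$. By (A.1), $y_0\in\Omega$, and $|x_0-y_0|\le C\rho$. Comparison with the pairs $(x,\Phi(x))$ gives
$$
\sup_{\overline\Omega}(\hat u-u)\le\hat u(x_0)-u(y_0)+C\omega(\rho). \tag{A.4}
$$
If $\hat u(x_0)=u(x_0)$, the right side is at most $C\omega(\rho)$. Assume from now on that $\hat u(x_0)>u(x_0)$.

Let $P=D\Phi(x_0)$ and $q=\kappa(\Phi(x_0)-y_0)$. Then $\|P-I\|\le C\rho$ and $|q|\le\kappa\rho$. We apply the theorem on sums [5, Thm. 3.2], which is valid on locally compact sets. With $\mathcal A=\nabla^2\varphi(x_0,y_0)$, it provides, for every $\epsilon>0$, symmetric matrices $A_1,A_2$ such that
$$
(P^\top q,A_1)\in\overline J^{2,+}_{\overline\Omega}\hat u(x_0),\qquad(q,A_2)\in\overline J^{2,-}u(y_0),\qquad
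\begin{pmatrix}A_1&0\\0&-A_2\end{pmatrix}\preceq\mathcal A+\epsilon\mathcal A^2 .
$$
The quadratic form of $\mathcal A$ at $(\zeta,\zeta')$ equals $\kappa|P\zeta-\zeta'|^2+q\cdot D^2\Phi(x_0)[\zeta,\zeta]$, and $\|D^2\Phi\|\le C\rho$. Choosing $\epsilon$ small, we obtain
$$
\zeta^\top A_1\zeta-\zeta'^\top A_2\zeta'\le\kappa|P\zeta-\zeta'|^2+C\kappa\rho^2\big(|\zeta|^2+|\zeta'|^2\big). \tag{A.5}
$$

Taking $\zeta'=0$ gives $\|A_1^+\|\le C\kappa$. Next apply (A.5) to corresponding columns of $\Sigma(x_0,c,v)$ and $\Sigma(y_0,c,v)$, and sum. Since
$$
\|P\Sigma(x_0,c,v)-\Sigma(y_0,c,v)\|_F+|Pf(x_0,c,v)-f(y_0,c,v)|\le C\rho,
$$
we find, uniformly in $(c,v)$,
$$
H(x_0,P^\top q,A_1;c,v)-H(y_0,q,A_2;c,v)\le\omega(C\rho)+C\kappa\rho^2\le C\omega(\rho).
$$
In addition, $\rho|P^\top q|+\frac12\rho^2\|A_1^+\|\le C\kappa\rho^2\le C\omega(\rho)$.

Subtracting $F(y_0,u(y_0),q,A_2)\ge0$ from (A.3) now yields
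$$
\beta\big(\hat u(x_0)-u(y_0)\big)\le C\omega(\rho).
$$
By (A.4), $\hat u\le u+C\omega(\rho)$ on $\overline\Omega$ in both cases. Property (A.2), applied with $\phi=u+(C+1)\omega(\rho)$, gives the required family. ∎

## Appendix B. Proof of Proposition 3.11

We replace the polynomials in Step 1 of the proof of Proposition 3.5 by oscillations. Put $z=\xi\cdot x/|\xi|^2$, so that $\xi z=1$, and define
$$
P_i=i\,\vartheta h^2\sin(z/h),\qquad\vartheta=\frac{c_0\mu}{N},\qquad h=\frac{\vartheta}{6R}.
$$
The $C^2$ norm of $P_i$ is at most $Cc_0\mu$. For a small constant $c_0$, the perturbed experts therefore satisfy (3.2), and their minimum changes by at most $\mu/2$.

For $i\ne j$, the function $G=\xi(w_i+P_i-w_j-P_j)$ satisfies
$$
\xi^2G=\xi^3(w_i-w_j)-(i-j)\vartheta h^{-1}\cos(z/h),
$$
$$
\xi^3G=\xi^4(w_i-w_j)+(i-j)\vartheta h^{-2}\sin(z/h).
$$
One of $|\sin(z/h)|$ and $|\cos(z/h)|$ is at least $1/\sqrt2$. Hence
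$$
\max\{|\xi^2G|,|\xi^3G|\}\ge\frac{6R}{\sqrt2}-2R\ge1 .
$$
Lemma 3.4 thus applies with $m=3$, $b=1$, and $\Lambda\le C(R+N\vartheta h^{-3})$, in every dimension.

Because the coefficients are Lipschitz in $c$, Steps 3 and 4 allow the choices $\eta=\mu/(CR)$ and $M=CR$. Also $Q\le N^2$. Three iterations of (3.1) show that $1/\delta$ is bounded by a constant times a fixed power of $NR/\mu$. The same is then true of $1/\theta$, if $\theta$ is taken as large as Step 2 permits.

Finally, for the perturbed experts, $\nabla\lambda_i=-\lambda_i(\nabla w_i-\nabla S)/\theta$. This gives $\|\nabla\pi\|\le CR/\theta$. ∎
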